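# The Price of Incremental Stability for Near-Optimal Benchmarks in Constrained Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for suboptimal controllers are stated relative to a benchmark policy, which should be both nearly optimal and incrementally stable. We determine how far these requirements are compatible for linear-quadratic problems with a closed convex input set and an optimal cost of at most $\gamma\|x\|^2$ from every state $x$. In the worst case, the smallest incremental gain among policies within a factor $1+\epsilon$ of optimal lies between $\sqrt\gamma\sqrt{\theta/\epsilon}$ and $\sqrt\gamma\,(1+\sqrt{\theta/\epsilon})$, where $\theta=(5\sqrt5-11)/2$. The lower bound applies to all policies, on a plant with three states. The upper bound holds in every dimension and uses a policy that remembers the initial state. For small $\epsilon$, a memoryless feedback attains the order $\epsilon^{-1/2}$ with a problem-dependent constant, and it is exponentially incrementally input-to-state stable. We also show that the constant in the suboptimality gap bound of Karapetyan, Balta, Iannelli and Lygeros, which covers all Lipschitz costs, is at least of order $\epsilon^{-1/2}$ in the worst case, whichever $\epsilon$-optimal memoryless benchmark is chosen.

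## I. Introduction

A controller with little time to compute can only approximate the policy it is meant to implement. Model predictive control (MPC) with a few solver iterations per sample is the standard example. Karapetyan, Balta, Iannelli and Lygeros [1] bound the resulting extra cost by a constant times a product of the solver's convergence rate and the closed-loop pathlength. The comparison is made with a benchmark policy that is Lipschitz and exponentially incrementally input-to-state stable (E-δ-ISS).

The constant depends on the incremental properties of the benchmark. In [1, Thm. 7] these are derived from exponential stability and smoothness near the origin, and the resulting estimate grows exponentially with the time needed to reach the smooth region. However, [1] leaves the benchmark free and asks how it should be chosen. One may therefore hope to give up a little optimality in exchange for a much smaller constant. This raises two questions.

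1. *How incrementally stable can a benchmark be if its cost is within a factor $1+\epsilon$ of the optimum?*
2. *How small can the choice of such a benchmark make the constant in the gap bound?*

We answer both for linear-quadratic problems with convex input constraints and a global quadratic bound on the optimal cost. The contributions are as follows.

a) *We determine the worst-case normalized incremental gain of the best $\epsilon$-optimal policy, with memory allowed, to within an additive error of one.* It is asymptotic to $\sqrt{\theta/\epsilon}$, where $1/\theta$ is the fifth power of the golden ratio.

b) *We construct a memoryless, Lipschitz, E-δ-ISS benchmark of the optimal order $\epsilon^{-1/2}$, for small $\epsilon$.* It needs neither local smoothness nor an origin interior to the input set. Its constant depends on the problem data.

c) *We show that the best constant in the gap bound, over $\epsilon$-optimal memoryless benchmarks, has worst-case order $\epsilon^{-1/2}$.* The upper bound is for small solver rates and stage costs with square-summable Lipschitz constants. The lower bound uses such a cost, different from the quadratic design cost.

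Incremental stability of a given closed loop is studied in [2], [3], and its design without input constraints in [4]. Stabilization with constrained inputs is treated in [5]. The closest quantitative work that we know is barrier MPC [6], which trades approximation error against the second derivative of the policy. Its bound on the first derivative is inherited from the active sets of explicit MPC [7], whereas the bound in a) involves only $\gamma$ and $\epsilon$. Sets of approximate minimizers of convex programs are known to be Lipschitz stable [8], but general theorems for selecting one point from each set have dimension-dependent constants [9].

Several ideas in the proofs come from elsewhere. We reduce Lipschitz constraints to weighted averages and treat these with Markov operators, following Ball [10]. The memoryless design combines constraint tightening, as in tube MPC [11], with the link between smooth value functions and Lipschitz policies [12]. The use of an adversarial cost to expose incremental sensitivity is in the spirit of [13].

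Section II sets up the problem. Section III bounds the incremental gain, Section IV treats memoryless policies, and Section V applies the results to the suboptimality gap.

*Notation:* Euclidean, spectral and Hilbert space norms are all written $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. For a real $s$, $s_\pm=\max\{\pm s,0\}$. The recession cone of a closed convex set $\mathcal U\ni0$ is $\mathcal K=\{v: tv\in\mathcal U\ \text{for all } t\ge0\}$. It satisfies $\mathcal U+\mathcal K=\mathcal U$.

## II. Preliminaries and Problem Setup

A *problem* consists of a plant and a stage cost,
$$x_{k+1}=Ax_k+Bu_k,\quad u_k\in\mathcal U,\qquad \ell(x,u)=\|x\|_Q^2+\|u\|_R^2 ,$$
where $x_k\in\mathbb R^n$, $Q,R\succ0$, and $\mathcal U\subseteq\mathbb R^m$ is closed, convex and contains the origin. We write $\underline q=\lambda_{\min}(Q)$.

Let $\mathcal H$ be the Hilbert space of sequences $z=(x_k,u_k)_{k\ge0}$ with $\|z\|^2=\sum_k\ell(x_k,u_k)<\infty$. Let $\mathcal G\subseteq\mathbb R^n\times\mathcal H$ be the set of pairs $(x,z)$ in which $z$ is an admissible trajectory from $x$. This set is closed and convex, and the optimal cost is $J^\star(x)=\min\{\|z\|^2:(x,z)\in\mathcal G\}$.

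**Assumption 1** (Stabilizability). *The constant $\gamma:=\sup_{x\ne0}J^\star(x)/\|x\|^2$ is finite.*

The assumption holds whenever an admissible feedback of linear growth is globally exponentially stabilizing. It covers stable plants with bounded inputs, and unstable plants that can be stabilized in this way with one-sided inputs. Unstable plants with bounded inputs are treated in Corollary 1.

**Benchmark policies.** A policy $\mu^\star$ chooses $u_k\in\mathcal U$ as a function of $x_0,\dots,x_k$. It is *memoryless* if $u_k=\mu^\star(x_k)$ for one fixed map, as in MPC with any horizon and any tuning. Its closed-loop trajectory from $x$ is denoted by $Z(x)$.

**Definition 1.** *A policy is $\epsilon$-optimal if $\|Z(x)\|^2\le(1+\epsilon)J^\star(x)$ for all $x$. Its incremental gain is*
$$G(\mu^\star)=\sup_{x\ne x'}\frac{\|Z(x)-Z(x')\|}{\|x-x'\|}.$$

**Definition 2** ([1], global version). *The system $x_{k+1}=f(x_k)$ is E-δ-ISS if there are $c_0,c_w>0$ and $\rho\in(0,1)$ such that all its solutions, and all solutions of $x'_{k+1}=f(x'_k)+w_k$, obey*
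$$\|x_k-x_k'\|\le c_0\rho^k\|x_0-x_0'\|+c_w\sum_{i<k}\rho^{k-i-1}\|w_i\|.$$

Lemma 5 below shows that a memoryless policy has finite gain exactly when it is Lipschitz and its closed loop is E-δ-ISS. These are the benchmark conditions of [1, Assumption 1].

The *price of incremental stability* is
$$\mathcal P(\epsilon)=\sup\ \inf_{\mu^\star\ \epsilon\text{-optimal}}\ G(\mu^\star)/\sqrt\gamma ,$$
where the supremum is over all problems, of all dimensions, that satisfy Assumption 1.

## III. Incremental Gain Analysis

Define
$$\theta:=\max_{0\le\kappa\le1}\frac{\kappa^2(1-\kappa)}{1+\kappa}=\frac{5\sqrt5-11}{2}\approx0.0902. \tag{1}$$
The logarithmic derivative of this function is $2/\kappa-2/(1-\kappa^2)$, so the maximizer is $\kappa_0=(\sqrt5-1)/2$.

**Theorem 1.** *For every $\epsilon>0$,*
$$\max\{1,\sqrt{\theta/\epsilon}\}\ \le\ \mathcal P(\epsilon)\ \le\ 1+\sqrt{\theta/\epsilon}.$$
*For each $\epsilon$, the lower bound holds on a problem with three states, three inputs and the origin in the interior of $\mathcal U$.*

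For example, the price of being within one percent of the optimum is between $3.00$ and $4.01$. We prove each inequality after its supporting lemmas.

### A. Lower Bound

For $b,\zeta\in(0,1]$ and $\nu>0$, consider the state $(r,s,t)$, the input $(p,q,y)$, and the problem
$$\begin{gathered}
r^+=\tfrac45r,\qquad s^+=\tfrac54s-\tfrac34(p-q+by),\qquad t^+=2(\zeta r+p+q),\\
\ell=\zeta^3(r^2+s^2+p^2+q^2)+\tfrac14t^2+y^2,\qquad \mathcal U=[-\nu,\infty)^2\times\mathbb R .
\end{gathered}\tag{2}$$
Let $h_k=\frac35(\frac45)^k$, so that $\sum_kh_k^2=1$ and $\sum_kh_k=3$. Let $\xi(s,t)$ denote the state $(\frac3{5\zeta},s,t)$.

**Lemma 1.** *Problem (2) has the following properties.*

*i.* $\gamma\le(1+b^2)^{-1}+7\zeta^2$.

*ii.* $J^\star(\xi(s,t))\le1+\zeta+t^2/4+s^2/b^2+3\zeta^3s^2$.

*iii. Every admissible $z\in\mathcal H$ starting at $\xi(s,t)$ satisfies, with $Y=\sum_kh_ky_k$,*
$$\|z\|^2\ge1+\zeta+t^2/4+2|s-bY|+Y^2-12\nu .$$

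*Proof.* From $(r,s,t)$ we have $r_k=\frac53h_kr$. Any inputs with $p_k-q_k+by_k=h_ks$ give $s_k=\frac53h_ks$, by induction.

For i, take $(p_k,q_k,y_k)=h_k(s_+,s_-,bs)/(1+b^2)$. The cost is at most
$$\frac{t^2}4+\Big(\tfrac53\zeta|r|+\frac{|s|}{1+b^2}\Big)^2+\frac{b^2s^2}{(1+b^2)^2}+\tfrac{34}9\zeta^3(r^2+s^2).$$
By the triangle inequality in $\mathbb R^2$ and the Cauchy–Schwarz inequality, the two middle terms sum to at most
$$\Big(\tfrac53\zeta|r|+\frac{|s|}{\sqrt{1+b^2}}\Big)^2\le\Big(\tfrac{25}9\zeta^2+\frac1{1+b^2}\Big)(r^2+s^2).$$
Since $\frac14\le(1+b^2)^{-1}$, this proves i.

From $\xi(s,t)$ we have $\zeta r_k=h_k$, so $\zeta^3\sum_kr_k^2=\zeta$. The inputs $(0,0,h_ks/b)$ then give ii.

For iii, the dynamics give
$$(\tfrac45)^{k+1}s_{k+1}=(\tfrac45)^ks_k-h_k(p_k-q_k+by_k).$$
Since $s_k\to0$, summation yields $s-bY=\sum_kh_k(p_k-q_k)$. The constraints imply $p_k+q_k\ge|p_k-q_k|-2\nu$. Hence
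$$\sum_k\tfrac14t_{k+1}^2=\sum_k(h_k+p_k+q_k)^2\ge1+2\sum_kh_k(p_k+q_k)\ge1+2|s-bY|-12\nu .$$
It remains to add $\zeta$, $t^2/4$ and $\sum_ky_k^2\ge Y^2$. ∎

*Proof of the lower bound in Theorem 1.* An $\epsilon$-optimal policy has $Z(0)=0$, so $G\ge\sqrt\gamma$ on every problem. It remains to treat $\epsilon<\theta$. Define $g>0$ and the other parameters by
$$g^2=\frac\theta\epsilon-\frac{\kappa_0^2}2,\qquad b=\frac{\kappa_0}g<1,\qquad s=\frac{b^2}{1+\kappa_0},\qquad E=\frac{s^2}{b^2},\qquad\nu=\zeta .$$

Suppose that an $\epsilon$-optimal policy has $G\le g$. Let $Y^\pm$ be the values of $Y$ on its trajectories from $\xi(\pm s,0)$, and set $\bar Y=(Y^+-Y^-)/2$. By the Cauchy–Schwarz inequality, $\bar Y\le gs\le b$.

By Lemma 1.iii, the mean of the two costs is at least $1+2s-2b\bar Y+\bar Y^2-12\zeta$. This expression decreases in $\bar Y$ for $\bar Y\le b$, and at $\bar Y=gs$ it equals $1+(2-\kappa_0^2)E-12\zeta$. By Lemma 1.ii, each cost is at most $(1+\epsilon)(1+E+4\zeta)$. Therefore
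$$(1-\kappa_0^2)E\le\epsilon(1+E)+20\zeta. \tag{3}$$

By (1), the left side equals $\theta/g^2$. Since $(1+\kappa_0)^2>2$,
$$\epsilon(1+E)=\frac{\epsilon}{g^2}\Big(g^2+\frac{\kappa_0^2}{(1+\kappa_0)^2}\Big)<\frac\theta{g^2}.$$
Thus (3) fails for all small $\zeta$, and every $\epsilon$-optimal policy then has $G>g$. Finally, $g^2(1+b^2)=g^2+\kappa_0^2>\theta/\epsilon$, so Lemma 1.i gives $g^2/\gamma>\theta/\epsilon$ for small $\zeta$. ∎

**Remark 1.** The lower bound does not rely on unbounded inputs. For the box $\mathcal U=[-\nu,1]^2\times[-1,1]$, the cost bound in Lemma 1.i holds on the slab $|s|\le1$, part ii holds for $|s|\le b$, and part iii is unchanged. The proof therefore applies with $\gamma$ measured on that slab. It uses the policy at only two initial states.

### B. Upper Bound

In Lemmas 2 and 4, $\mathcal H$ is any real Hilbert space, and $\mathcal G\subseteq\mathbb R^n\times\mathcal H$ is any closed convex set such that
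$$V(x):=\min\{\|z\|^2:(x,z)\in\mathcal G\}\le\gamma\|x\|^2\quad\text{for all }x. \tag{4}$$
The minimizer is denoted by $z^\star(x)$.

**Lemma 2.** *Under (4), for each $y\in\mathbb R^n$ there is $\phi(y)\in\mathcal H$ such that $\|\phi(y)\|\le\sqrt\gamma\|y\|$ and $\mathcal G+t(y,\phi(y))\subseteq\mathcal G$ for all $t\ge0$. In particular, $\sqrt V$ is $\sqrt\gamma$-Lipschitz.*

*Proof.* Let $\phi(y)$ be a weak limit point of $z^\star(jy)/j$ as $j\to\infty$. This sequence is bounded by $\sqrt\gamma\|y\|$. For $(x,z)\in\mathcal G$ and $j\ge t$, the point
$$(1-t/j)(x,z)+(t/j)(jy,z^\star(jy))$$
belongs to $\mathcal G$. Since $\mathcal G$ is weakly closed, it contains $(x,z)+t(y,\phi(y))$. Taking $z=z^\star(x)$ and $t=1$ gives the last claim. ∎

Write $\alpha=1+\epsilon$ and $\beta=(1+\sqrt{\theta/\epsilon})^2$.

**Lemma 3.** *There are $\sigma,\tau>0$ such that the functions $\kappa(\lambda)=(1+\sigma\lambda)^{-1/2}$ and $\chi(\lambda)=\sqrt{\epsilon/\alpha}\,(1+\tau\lambda)^{-1/2}$ satisfy, for all $\lambda\ge0$,*
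$$(1+\lambda)(\kappa^2/\alpha+\chi^2)\le1,\qquad(1-\kappa)^2\le\beta\lambda\chi^2. \tag{5}$$

*Proof.* Put $c=(\sqrt\theta+\sqrt\epsilon)/\alpha$, $\sigma=c/\sqrt\theta$ and $\tau=c\sqrt\epsilon$. Then $1/\sigma+\epsilon/\tau=\alpha$.

The function $\psi(a)=(1+\lambda)a/(a+\lambda)$ is concave for $a>0$. The left side of the first inequality is therefore
$$\tfrac1\alpha\psi(1/\sigma)+\tfrac\epsilon\alpha\psi(1/\tau)\le\psi(1)=1.$$

The second inequality is trivial at $\lambda=0$. For $\lambda>0$ we have $1/\lambda=\sigma\kappa^2/(1-\kappa^2)$, so by (1),
$$\frac{(1-\kappa)^2}{\lambda\chi^2}=\frac\alpha\epsilon\Big[\tau(1-\kappa)^2+\sigma\frac{\kappa^2(1-\kappa)}{1+\kappa}\Big]\le\frac\alpha\epsilon(\tau+\sigma\theta)=\beta .\qquad∎$$

**Lemma 4.** *Under (4), there is a map $Z:\mathbb R^n\to\mathcal H$ such that, for all $x,x'$,*
$$(x,Z(x))\in\mathcal G,\qquad\|Z(x)\|^2\le\alpha V(x),\qquad\|Z(x)-Z(x')\|^2\le\beta\gamma\|x-x'\|^2 .$$

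*Proof.* Fix points $x^1,\dots,x^N$. Call a tuple $z=(z^i)$ admissible if $(x^i,z^i)\in\mathcal G$ for every $i$.

*Step 1: weighted averages.* We claim that for all $m_i>0$ and $w_{ij}=w_{ji}\ge0$, some admissible tuple satisfies
$$\sum_im_i\big[\|z^i\|^2-\alpha V(x^i)\big]+\sum_{i<j}w_{ij}\big[\|z^i-z^j\|^2-\beta\gamma\|x^i-x^j\|^2\big]\le0. \tag{6}$$

Let $\Lambda$ be the $N\times N$ matrix that acts on tuples by $(\Lambda a)^i=m_i^{-1}\sum_jw_{ij}(a^i-a^j)$. It is self-adjoint for $\langle a,a'\rangle_m=\sum_im_i\langle a^i,a'^i\rangle$, and
$$\langle a,\Lambda a\rangle_m=\sum_{i<j}w_{ij}\|a^i-a^j\|^2 .$$
Its off-diagonal entries are nonpositive and its rows sum to zero, so $e^{-t\Lambda}$ is a stochastic matrix for $t\ge0$. For any $c>0$, the same is then true of
$$(I+c\Lambda)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-ct\Lambda}\,dt .$$
Hence $K=\kappa(\Lambda)$ is stochastic, and $S=\chi(\Lambda)$ is invertible with nonnegative entries.

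With $x=(x^i)$, define
$$y=S^{-1}(I-K)x,\qquad\bar z^i=z^\star(x^i),\qquad\phi^i=\phi(y^i),\qquad z=K\bar z+S\phi .$$
Since $x=Kx+Sy$, each pair $(x^i,z^i)$ is a convex combination of points of $\mathcal G$ plus a nonnegative combination of the directions in Lemma 2. Thus $z$ is admissible.

Expand all tuples in an $m$-orthonormal eigenbasis of $\Lambda$, and let a subscript $\lambda$ denote the coefficient of a basis vector with eigenvalue $\lambda$. The Cauchy–Schwarz inequality and (5) give
$$(1+\lambda)\|\kappa\bar z_\lambda+\chi\phi_\lambda\|^2\le\alpha\|\bar z_\lambda\|^2+\|\phi_\lambda\|^2,\qquad\|y_\lambda\|^2\le\beta\lambda\|x_\lambda\|^2 .$$
Summing over the basis and using $\|\phi\|_m^2\le\gamma\|y\|_m^2$, we obtain
$$\langle z,(I+\Lambda)z\rangle_m\le\alpha\|\bar z\|_m^2+\beta\gamma\langle x,\Lambda x\rangle_m .$$
This is (6).

*Step 2: all constraints on a finite set.* Let $\Phi(z)$ be the vector of all the brackets in (6). Let $\mathcal C$ be the set of vectors that dominate $\Phi(z)$ componentwise for some admissible $z$. The set $\mathcal C$ is convex. It is also closed, because the first $N$ brackets bound $z$ and every bracket is weakly lower semicontinuous.

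If $0\notin\mathcal C$, separation gives nonnegative weights for which the left side of (6) is at least $1$ for all admissible $z$. The brackets are bounded below, so this side stays positive after a small increase of every $m_i$. That contradicts Step 1. Hence some admissible tuple makes every bracket nonpositive.

*Step 3: all states.* The product over $x\in\mathbb R^n$ of the sets $\{z:(x,z)\in\mathcal G,\ \|z\|^2\le\alpha V(x)\}$, each with the weak topology, is compact. Each pairwise Lipschitz constraint defines a closed subset of it. By Step 2, these subsets have the finite intersection property, so they have a common point $Z$. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 4 to the set $\mathcal G$ of Section II. The policy that applies the inputs of $Z(x_0)$ is $\epsilon$-optimal and has gain at most $\sqrt{\beta\gamma}$. ∎

Without Assumption 1, the lemma still gives a bound relative to a tightened input set.

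**Corollary 1.** *Suppose only that $J^\star(x)\le\gamma\varrho^2$ for $\|x\|\le\varrho$, for some $\gamma,\varrho>0$. Let $\omega\in(0,1)$ and $c>0$, and let $J_\omega^\star$ be the optimal cost with input set $\omega\mathcal U$. On the set $\{J^\star_\omega\le c\}$, some policy with inputs in $\mathcal U$ has cost at most $(1+\epsilon)J_\omega^\star$ and incremental gain at most*
$$\big(1+\sqrt{\theta/\epsilon}\big)\Big(\gamma+\frac{(1+\epsilon)c}{(1-\omega)^2\varrho^2}\Big)^{1/2}.$$

*Proof.* Let $\Omega=\sqrt{\alpha c}/(1-\omega)$. Consider the closed convex set of all $(x,(z,\Omega t))\in\mathbb R^n\times(\mathcal H\times\mathbb R)$ with $t\ge0$ and $(x,z)\in(\omega+t)\mathcal G$.

Taking $t=0$ shows that its value function is at most $J^\star_\omega$. Scaling the optimal trajectory from $\varrho x/\|x\|$ by $t=\|x\|/\varrho$ shows that it is also at most $(\gamma+\Omega^2/\varrho^2)\|x\|^2$. Now apply Lemma 4. Where $J^\star_\omega\le c$, the selected point has $\Omega^2t^2\le\alpha c$. Hence $\omega+t\le1$, and the inputs lie in $\mathcal U$. ∎

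### C. Interpretation of the Bounds

Problem (2) offers two ways to cancel a small deviation $s$. The one-sided inputs $p,q$ are strong, but their cost is linear in $|s|$ while $r$ is positive. The input $y$ is weak, but its cost is quadratic. Near-optimality therefore favors $y$, which amplifies the deviation by $1/b$. In the extremal case, the best policy sends the fraction $\kappa_0$ of the deviation through $y$. The matrix $K$ makes the same split in the upper bound, which is why (1) appears in both proofs.

The policy of the upper bound is defined from $x_0$, but it can also reject additive disturbances. After observing a disturbance $w_j$, it adds the inputs of $\phi(w_j)$ from time $j+1$ onward. These lie in $\mathcal K$, so the constraints still hold, and the trajectory stays within $\sqrt\gamma\sum_j\|w_j\|$ of $Z(x_0)$. This feedback has memory.

## IV. Memoryless Policies and E-δ-ISS

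The benchmarks of [1] are state feedbacks, so we now show that the order $\epsilon^{-1/2}$ is attainable without memory. For a memoryless policy, write $f(x)=Ax+B\mu^\star(x)$.

**Lemma 5.** *A memoryless policy has finite incremental gain if and only if it is globally Lipschitz and its closed loop is E-δ-ISS.*

*Proof.* If the policy is $L$-Lipschitz and its closed loop is E-δ-ISS, summation gives $G^2\le c_0^2(\|Q\|+L^2\|R\|)/(1-\rho^2)$.

Conversely, let $G$ be finite. The first term of the cost shows that the policy is $G\|R^{-1}\|^{1/2}$-Lipschitz. The metric $D(x,x')=\|Z(x)-Z(x')\|$ lies between $\sqrt{\underline q}\|x-x'\|$ and $G\|x-x'\|$. Since $Z(f(x))$ is the tail of $Z(x)$,
$$D(f(x),f(x'))^2\le(1-\underline q/G^2)\,D(x,x')^2 .$$
Choose $\rho\in(0,1)$ with $\rho^2\ge1-\underline q/G^2$. Then $D(f(x),f(x')+w)\le\rho D(x,x')+G\|w\|$, and iteration gives E-δ-ISS with $c_0=c_w=G/\sqrt{\underline q}$. ∎

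Let $\mathcal E$ be the span of $\mathcal K$. Scaling a relative interior point of $\mathcal K$ gives a vector $e$ such that $e+v\in\mathcal K$ for all $v\in\mathcal E$ with $\|v\|\le1$. Call a positive constant *structural* if it depends only on upper bounds for
$$\gamma,\quad\|A\|,\quad\|B\|,\quad\|Q^{\pm1}\|,\quad\|R^{\pm1}\|,\quad\|e\| .$$
The letter $C$ denotes structural constants, which may change from line to line.

**Theorem 2.** *Under Assumption 1, there are structural constants $\epsilon_0$ and $C$ such that, for each $\epsilon\in(0,\epsilon_0]$, some memoryless $\epsilon$-optimal policy has $G\le C/\sqrt\epsilon$. This policy is globally Lipschitz, and its closed loop is E-δ-ISS.*

The policy is the optimal feedback of an auxiliary convex problem. That problem tightens the input set in proportion to $\epsilon\|x\|$, and adds an unconstrained input with a weight of order $1/\epsilon$. The added input makes the value function smooth, and it always fits within the tightening. The proof is in the appendix.

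## V. The Suboptimality Gap - A Use Case

Fix a memoryless benchmark $\mu^\star$. As in [1, Assumption 2], a suboptimal policy *converges at rate* $\eta<1$ if, for some initial guess $u_{-1}\in\mathcal U$, its inputs $u_k\in\mathcal U$ and errors $d_k=u_k-\mu^\star(x_k)$ satisfy
$$\|d_k\|\le\eta\,\|u_{k-1}-\mu^\star(x_k)\|,\qquad k\ge0. \tag{7}$$

The bound in [1, Thm. 1] holds for all Lipschitz stage costs, regardless of the cost used to design the benchmark. We evaluate the gap with stage costs $c_k$ that satisfy
$$|c_k(x,u)-c_k(x',u')|\le M_k\,\ell(x-x',u-u')^{1/2},\qquad\sum_kM_k^2\le1. \tag{8}$$
With $(x_k^\star,u_k^\star)_k=Z(x_0)$, the gap is
$$\mathcal R_T=\sum_{k<T}\big[c_k(x_k,u_k)-c_k(x_k^\star,u_k^\star)\big].$$

**Theorem 3.**

*i. Under Assumption 1, there are structural constants $\epsilon_1,\eta_1,C$ with the following property. For $\epsilon\le\epsilon_1$ and $\eta\le\eta_1$, the benchmark of Theorem 2 satisfies*
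$$\mathcal R_T\le\frac C{\sqrt\epsilon}\,\eta\,(\|x_0\|+\|u_{-1}\|)$$
*for all $T$ and $x_0$, all policies obeying (7), and all costs obeying (8).*

*ii. Let $0<\epsilon\le10^{-3}$, and consider (2) with $\zeta=1$, $\nu=\epsilon$ and $b=10\sqrt\epsilon$. For every memoryless $\epsilon$-optimal benchmark, there are an initial state, a policy obeying (7) with $\eta=140\epsilon$, and costs obeying (8), such that for all large $T$,*
$$\mathcal R_T\ge2\sqrt\epsilon\ge\frac1{140\sqrt\epsilon}\,\eta\,(\|x_0\|+\|u_{-1}\|).$$

The problems in ii have $\gamma\le8$, $e=(1,1,0)$ and uniformly bounded matrices. Their structural constants are thus independent of $\epsilon$, and the two parts match up to a constant factor.

*Proof of i.* Let $z^{(j)}$ be the trajectory that uses the suboptimal inputs before time $j$ and the benchmark from then on. The trajectories $z^{(j+1)}$ and $z^{(j)}$ differ by $d_j$ in the input at time $j$. After that, they follow the benchmark from states that differ by $Bd_j$. By (8) and the Cauchy–Schwarz inequality,
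$$\mathcal R_T\le\|z^{(T)}-z^{(0)}\|\le\big(\|R\|^{1/2}+G\|B\|\big)\sum_{k<T}\|d_k\|. \tag{9}$$

Take $\epsilon_1\le\min\{\epsilon_0,\underline q/(2\gamma)\}$. Near-optimality gives $\|\mu^\star(x)\|\le C\|x\|$ and
$$J^\star(f(x))\le(1+\epsilon)J^\star(x)-\underline q\|x\|^2\le\Big(1-\frac{\underline q}{2\gamma}\Big)J^\star(x).$$
By Lemma 2, $\sqrt{J^\star}$ is $\sqrt\gamma$-Lipschitz. Since $x_{k+1}=f(x_k)+Bd_k$, it follows that
$$\sum_{k<T}\|x_k\|\le C\Big(\|x_0\|+\sum_{k<T}\|d_k\|\Big).$$
Summing (7) gives
$$\sum_{k<T}\|d_k\|\le\frac\eta{1-\eta}\Big(\|u_{-1}\|+C\sum_{k<T}\|x_k\|\Big).$$
For small $\eta$, these two inequalities imply $\sum_{k<T}\|d_k\|\le C\eta(\|x_0\|+\|u_{-1}\|)$. Substituting this and $G\le C/\sqrt\epsilon$ in (9) proves i. ∎

*Proof of ii.* Take $x_0=(\frac34,0,0)$, and write $\mu^\star(x_0)=(p,q,y)$. Every successor of $x_0$ has the form $\xi(s,t)$.

A zero first input and Lemma 1.ii give $J^\star(x_0)\le\frac{25}8$. By Lemma 1.iii, the benchmark's cost is at least $\frac{25}8+y^2+\frac32(p+q)-12\epsilon$. Hence $y^2+\frac32(p+q)\le16\epsilon$. Since $p,q\ge-\epsilon$,
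$$y^2\le19\epsilon,\qquad p+q\le11\epsilon,\qquad|p-q|\le13\epsilon .$$
The benchmark's successor state therefore has $|s|\le\frac34(13+44)\epsilon<50\epsilon=b^2/2$.

By increasing either $q$ or $p$ by at most $140\epsilon$, we can thus reach $\xi(\pm b^2/2,t^\pm)$, with $|t^\pm|\le2$. Consider the two policies that do this at time $0$ and apply $\mu^\star$ afterwards. For each, let $u_{-1}$ be $\mu^\star(x_0)$ plus the unit vector of the increased coordinate. Then (7) holds with $\eta=140\epsilon$, and $\|x_0\|+\|u_{-1}\|\le2$.

Let $Y^\pm=\sum_kh_ky_{k+1}$ along these two trajectories, and let $Y^\star$ be the same sum along the benchmark trajectory. At $\xi(\pm b^2/2,t^\pm)$ we have $J^\star\le4$. Near-optimality there, Lemma 1.ii–iii and $b^2\le0.1$ give
$$2\,\big|{\pm}\tfrac12b^2-bY^\pm\big|\le\tfrac14b^2+\tfrac34b^4+16\epsilon\le\tfrac12b^2 .$$
Thus $Y^+-Y^-\ge b/2$, so $\pm(Y^\pm-Y^\star)\ge b/4$ for at least one choice of sign. For that sign, take zero cost at time $0$ and $c_k=\pm h_{k-1}y$ for $k\ge1$. These costs obey (8), and $\lim_{T\to\infty}\mathcal R_T\ge b/4>2\sqrt\epsilon$. ∎

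The policy in ii is inexact only at time $0$, and $\|u_{-1}-\mu^\star(x_0)\|=1$. For this policy, the inequality of [1, Thm. 1] reduces to $\mathcal R_T\le\bar M\eta$. Any constant for which that inequality holds on this problem for all $1$-Lipschitz costs must therefore satisfy
$$\bar M\ge\frac1{70\sqrt\epsilon}.$$
No sharper analysis and no other memoryless $\epsilon$-optimal benchmark can avoid this. The conclusion concerns guarantees that are uniform over costs and linearly convergent solvers, as that theorem is. It does not exclude a smaller gap for the design cost itself, or for a particular solver.

## VI. Conclusions

For linear-quadratic problems with convex input constraints and a global quadratic cost bound, the worst-case price of $\epsilon$-optimality is $\sqrt{\theta/\epsilon}$ in normalized incremental gain, up to an additive error of one. Memoryless E-δ-ISS benchmarks attain the same order. For such benchmarks and the costs (8), this is also the worst-case order of the best constant in the suboptimality gap.

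Two questions remain open. We do not know whether memoryless policies attain the constant $\theta$, or any constant independent of $\|e\|$, which may grow with the number of inputs. We also do not know whether Theorem 3.i extends to Lipschitz constants $M_k$ that are merely bounded.

## Appendix

### Proof of Theorem 2

For parameters $a,\delta>0$, let $W(x)$ be the minimum of
$$\sum_k\big[\ell(x_k,u_k)+\|v_k\|^2/\delta\big]$$
subject to $x_0=x$, $x_{k+1}=Ax_k+Bu_k$, and
$$v_k\in\mathcal E,\qquad u_k-v_k-a\delta\|x_k\|e\in\mathcal U. \tag{10}$$
Since $e\in\mathcal K$ and the norm is convex, (10) defines a closed convex set. The objective is a squared Hilbert norm, which we denote by $\|\cdot\|_\delta^2$. The constants in Steps 1 and 2 do not depend on $a$.

*Step 1: cost.* Let $u^o$ be the first optimal input of the original problem at $x$. The choice $u=u^o+a\delta\|x\|e$, $v=0$ satisfies (10). By Lemma 2, for $a\delta\le1$ and some structural $C_1\ge1$,
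$$\ell(x,u)+J^\star(Ax+Bu)\le\big(\sqrt{J^\star(x)}+Ca\delta\|x\|\big)^2\le J^\star(x)+C_1a\delta\,\ell(x,u).$$
Assume that $C_1a\delta\le\frac12$. Summing along this feedback gives
$$W(x)\le(1+2C_1a\delta)J^\star(x)\le2\gamma\|x\|^2. \tag{11}$$

The auxiliary problem thus has a unique minimizer $\hat Z(x)=(x_k,u_k,v_k)_k$. Its tails are also minimizers, so $u_k=\mu^\star(x_k)$ for one map $\mu^\star$. Applying (11) to the tails gives
$$\|x_k\|+\|u_k\|\le C\|x_j\|\qquad\text{for }k\ge j. \tag{12}$$

*Step 2: admissibility.* By Lemma 2 applied to the auxiliary problem, $\sqrt W$ is $\sqrt{2\gamma}$-Lipschitz. For $t>0$, replace $(u_0,v_0)$ by $(u_0-tv_0,(1-t)v_0)$ and continue optimally. This preserves (10), and it changes the objective by at most
$$Ct\|x\|\|v_0\|-2t\|v_0\|^2/\delta+O(t^2).$$
The change cannot be negative. Letting $t\to0$, and repeating the argument on each tail, gives a structural $C_2$ such that
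$$\|v_k\|\le C_2\delta\|x_k\|. \tag{13}$$

Fix $a=C_2$. Then $v_k+a\delta\|x_k\|e\in\mathcal K$, so (10) implies $u_k\in\mathcal U$. Set $\delta=\epsilon/(2C_1a)$, with $\epsilon\le1$. By (11), the policy $\mu^\star$ is $\epsilon$-optimal.

*Step 3: second differences of $W$.* For the original problem, Lemma 2 and $(0,0)\in\mathcal G$ show that $\phi(y)$ is a trajectory from $y$ with inputs in $\mathcal K\subseteq\mathcal E$. The unconstrained regulator with inputs in $\mathcal E$ therefore has a cost matrix $P$ with $Q\preceq P\preceq\gamma I$. Its gain $F:\mathbb R^n\to\mathcal E$ satisfies $\|F\|\le C$ and
$$\|(A+BF)y\|_P^2\le(1-\underline q/\gamma)\|y\|_P^2. \tag{14}$$

Fix $x,y\in\mathbb R^n$. Along $\hat Z(x)$, define $y_0^\pm=\pm y$ and
$$n_k^\pm=\|x_k+y_k^\pm\|-\|x_k\|,\qquad y_{k+1}^\pm=(A+BF)y_k^\pm+a\delta\,n_k^\pm Be,$$
$$\Delta_k^\pm=\big(y_k^\pm,\ Fy_k^\pm+a\delta\,n_k^\pm e,\ Fy_k^\pm\big).$$
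The sequences $\hat Z(x)+\Delta^\pm$ obey the dynamics and leave the expression in (10) unchanged. They are therefore feasible from $x\pm y$, and
$$W(x+y)+W(x-y)-2W(x)\le2\langle\hat Z(x),\Delta^++\Delta^-\rangle_\delta+\|\Delta^+\|_\delta^2+\|\Delta^-\|_\delta^2. \tag{15}$$
Since $|n_k^\pm|\le\|y_k^\pm\|$, inequality (14) gives $\sum_k\|y_k^\pm\|^2\le C\|y\|^2$ once $\delta$ is below a structural constant. Hence $\|\Delta^\pm\|_\delta^2\le C\|y\|^2/\delta$.

To bound the inner product in (15), set $\bar y_k=y_k^++y_k^-$ and $\bar n_k=n_k^++n_k^-$. Define the finite sums
$$S_1=\sum_k\|x_k\|\|\bar y_k\|,\qquad S_2=\sum_k\|x_k\||\bar n_k| .$$
By (12) and (13), the inner product is at most $C(S_1+S_2)$. Since $\bar y_0=0$,
$$\bar y_k=a\delta\sum_{j<k}\bar n_j(A+BF)^{k-1-j}Be .$$
Together with (12) and (14), this gives $S_1\le C\delta S_2$.

For all vectors $x',y'$,
$$0\le\|x'\|\big(\|x'+y'\|-\|x'\|\big)-\langle x',y'\rangle\le\tfrac12\|y'\|^2 .$$
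Applying this to $(x_k,y_k^+)$ and $(x_k,y_k^-)$, adding, and summing over $k$ gives $S_2\le S_1+C\|y\|^2$. For $\delta$ below a structural constant, it follows that $S_1+S_2\le C\|y\|^2$. The right side of (15) is thus at most $C\|y\|^2/\delta$.

*Step 4: gain.* The mean of $\hat Z(x+y)$ and $\hat Z(x-y)$ is feasible from $x$. The parallelogram identity therefore gives
$$\tfrac12\|\hat Z(x+y)-\hat Z(x-y)\|_\delta^2\le W(x+y)+W(x-y)-2W(x)\le C\|y\|^2/\delta .$$
Dropping the $v$ components yields $G\le C/\sqrt\epsilon$. Lemma 5 completes the proof. ∎
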